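# Procrastinating Against an Adversary: Tight Bounds on Backlog for Online Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Procrastination and its successor configure an algorithm by placing hard inputs in a queue and returning to them later. On i.i.d. inputs, comparable guarantees are available without such a queue. This paper asks what the queue is worth when the inputs are arbitrary. A procedure must work through a sequence of inputs using $n\ge2$ configurations, and may take a new input only while at most $q$ earlier ones are unsolved. Runtimes are fixed in advance by an adversary. They have a known positive lower bound and no upper bound. We compare the procedure's expected time on every prefix with the time that the best single configuration needs for that whole prefix. We prove that the optimal competitive ratio is
$$1+\Theta\!\left(\frac{n}{q+1}\right)$$
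for all $q\ge0$, with no logarithmic factor and no additive term. In contrast, for every $q$ the ratio is $\Omega(n)$ if the procedure is deterministic, if it never returns to an input, or if it postpones each input for only a bounded number of arrivals. The constants in our upper bound are large.

## 1 Introduction

Algorithm configuration seeks parameter settings under which a solver runs quickly on the inputs that a user cares about. *Structured Procrastination* (SP; Kleinberg et al., 2017) gave the first nearly optimal worst-case guarantees for this task, and *Structured Procrastination with Confidence* (SPC; Kleinberg et al., 2019) made them adaptive. Both are built around one device. When a run reaches its timeout, its input joins a queue, to be attempted again later with a larger timeout.

It is natural to ask what this device buys. The i.i.d. model gives no clear answer, since a hard test input can be discarded and another one drawn. Indeed, LeapsAndBounds and CapsAndRuns (Weisz et al., 2018, 2019) obtain comparable fixed-accuracy guarantees without procrastinating.

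We therefore consider a user whose inputs come from no distribution and are themselves the work to be done. She tolerates a backlog of $q$ unsolved inputs. *How close can she stay, at all times, to the running time of the best configuration in hindsight?*

### 1.1 Dovetailing and Bandit Algorithms

With no backlog, the classical approach is to run all $n$ configurations side by side on each input (Levin, 1973; see also Kao et al., 1998). This loses a factor of $n$. We know of no earlier result giving a ratio of $o(n)$ on every prefix for unrestricted runtimes.

The closest earlier work is that of Gagliolo and Schmidhuber (2008), who treat online algorithm selection as an adversarial bandit problem with an unknown bound on the losses. Their regret bound grows with the largest runtime and with the number of inputs, so it does not yield a competitive ratio.

Capping suggests a repair. Suppose that the best total runtime $L$ were known. The best configuration exceeds the cap $\theta=L/q$ on fewer than $q$ inputs. A small-loss regret bound of order $\sqrt{n\theta L}$ would then correspond to a relative overhead of order $\sqrt{n/q}$. This suggests that overhead $\epsilon$ needs a backlog of $n/\epsilon^2$. The true answer is $n/\epsilon$, and it requires no knowledge of $L$.

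### 1.2 Our Contributions

Let $\rho^*(n,q)$ be the optimal competitive ratio of a randomized procedure with backlog $q$. The ratio is measured in expectation, against runtimes that are fixed in advance and bounded below by a known $\kappa_0>0$. Section 2 gives the full definition.

**Theorem 1.1.** *For all $n\ge2$ and $q\ge0$,*
$$1+2^{-14}\,\frac{n}{q+1}\;\le\;\rho^*(n,q)\;\le\;1+C\,\frac{n}{q+1},\qquad C=3\cdot10^6 .$$

The upper bound comes from a procedure that we call *Online Procrastination* (OP). It chooses its timeouts at random, in such a way that postponed work cancels the variance term of a bandit learner. This saving is only a loan, because postponed inputs must eventually leave the queue. OP schedules them so that older loans are repaid by newer and larger ones.

We also prove three further results.

- **Returning to inputs is essential.** Permission to abandon $q$ inputs leaves the ratio at least $(n+1)/2$, however large $q$ is. The same holds if inputs may wait for only a bounded number of arrivals. Deterministic procedures have ratio at least $n$ (Theorem 4.3).
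- **Doing the work can be cheaper than choosing a configuration.** Given $m$ i.i.d. inputs, OP solves all but $\delta m$ of them in expected time $(m+O(n/\delta))\,\mathrm{OPT}$, where OPT is the best mean runtime. Its overhead therefore falls to $\epsilon$ on a workload that takes time $O(n\,\mathrm{OPT}/(\epsilon\delta))$ in total (Corollary 3.6). Identifying an $(\epsilon,\delta)$-optimal configuration takes time $\Omega(n\,\mathrm{OPT}/(\epsilon^2\delta))$ in the worst case (Kleinberg et al., 2017).
- **Many configurations.** If configurations can be sampled from a pool and runs can be paused, then backlog $O(\log(1/\epsilon)/(\gamma\epsilon))$ gives ratio $1+O(\epsilon)$ against the pool's top $\gamma$-quantile (Theorem 5.1).

### 1.3 Other Related Work

OP chooses configurations by mirror descent with the $1/2$-Tsallis entropy (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021). Tying the interruption of a run to the shrinkage of its sampling probability was suggested by the shrinking dartboard of Geulen et al. (2010). Neu and Zhivotovskiy (2020) showed that randomized abstention can remove the second-order term from a regret bound, and Lemma 3.2 uses the same principle. In their setting the losses are binary, the feedback is complete, and an abstention is settled at once for a known price. Here the losses are unbounded, the feedback is censored, and a postponed input comes back.

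Bengs and Hüllermeier (2020) and Tornede et al. (2022) study online algorithm selection with censoring under stochastic assumptions. Streeter and Golovin (2008) compete with solver schedules, a stronger benchmark, using a runtime bound and allowing a constant factor and additive regret. Graham et al. (2023) use random captimes to model a user's preferences. In online scheduling, reordering buffers (Englert et al., 2008) and rejection (Choudhury et al., 2015) are established ways of strengthening an online algorithm. Our main lower bound adapts the argument of Auer et al. (2002).

## 2 Model

There are $n\ge2$ configurations and a sequence of inputs $j=1,2,\dots$. As in Kleinberg et al. (2019), an input includes any random seed. Configuration $i$ needs time $R(i,j)\in[\kappa_0,\infty]$ on input $j$. The table $R$ is arbitrary, but is fixed before the procedure makes its random choices. Write
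$$L_m(i)=\sum_{j\le m}R(i,j),\qquad \mathrm{OPT}_m=\min_i L_m(i).$$

A procedure knows $n$, $q$ and $\kappa_0>0$. At each step it either *admits* the next input or runs some configuration $i$ on some admitted input $j$ with a cap $\tau$. The run costs $\min\{R(i,j),\tau\}$. The procedure observes this cost and whether the run finished, and has no other information about $R$. An input is *solved* once any run on it has finished. Runs on solved inputs are permitted. Runs may also be paused and resumed. Our lower bounds allow pausing, but OP does not use it.

**Definition 2.1.** A procedure has *backlog $q$* if it admits an input only when at most $q$ previously admitted inputs are unsolved. Let $W_m$ be the time it spends before admitting input $m+1$, with $W_m=\infty$ if it never does so. The procedure is *$\rho$-competitive* if
$$\mathbb E[W_m]\le\rho\cdot\mathrm{OPT}_m\quad\text{for every table $R$ and every $m\ge1$.}$$
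We write $\rho^*(n,q)$ for the infimum of such $\rho$ over procedures with backlog $q$.

The guarantee is anytime, since the procedure does not know $m$. As with $(\epsilon,\delta)$-optimality, the benchmark pays for every input, while the procedure may leave a few unfinished.

## 3 Online Procrastination

Until Section 3.4 we assume that $q\ge10^6n$, and we set
$$\alpha=n/q\le10^{-6},\qquad \beta=\sqrt\alpha,\qquad \theta_k=50^k\kappa_0/q .$$

### 3.1 Description of the algorithm

OP has two components. A *learner* chooses configurations and caps, and a *scheduler* chooses inputs. They operate in phases $k=0,1,\dots$, and no cap in phase $k$ exceeds $\theta_k$.

The learner maintains a positive vector $y$ with $\sum_i y_i^2=n$. It runs configuration $i$ with probability $y_i^2/n$, using a uniformly random cap, and then lowers $y_i$ in proportion to the time used. Time spent on a run that does not finish is called *waste*, and the learner counts it one and a half times.

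The scheduler places inputs that time out during phase $k$ in a queue $Q_k$, where they stay until phase $k+2$. There is one exception. If the configuration that timed out had $y_i<\beta$, the input is simply tried again. A phase ends when it has postponed enough inputs or accumulated enough waste.

**Algorithm 1: Online Procrastination**

```
 1  Ready := ∅
 2  for k = 0, 1, 2, ... do
 3      y := (1,...,1);  Q_k := ∅;  Z_k := 0
 4      if k ≥ 2, move all inputs of Q_{k-2} to Ready
 5      while |Q_k| < q/2 and Z_k < 4500·n·θ_k do
 6          if Ready is empty, admit the next input into Ready
 7          j := oldest input in Ready
 8          draw i with probability y_i²/n
 9          draw τ uniformly from (0, θ_k·min{1, y_i})
10          run i on j with cap τ;  x := min{R(i,j), τ}
11          if the run finished then
12              z := 0;  remove j from Ready
13          else
14              z := x;  if y_i ≥ β, move j from Ready to Q_k    // postpone
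15          Z_k := Z_k + z;  ℓ := x + z/2
16          y_i := y_i − ℓ/(10·θ_k)                              // drain
17          replace every y_l by 1/(1/y_l − c),                  // renormalize
                where c ≥ 0 is chosen so that Σ_l y_l² = n
```

We call one iteration of the inner loop a *trial*. Since $\ell\le\frac32\tau$, line 16 leaves $y_i$ at no less than $0.85$ times its previous value. We view line 17 as motion along the path
$$y_l(s)=\frac1{1/y_l-s},\qquad y_l'(s)=y_l(s)^2,\qquad 0\le s\le c .$$
The sum $\sum_l y_l(s)^2$ starts at or below $n$ and increases continuously to infinity as $s\to1/\max_l y_l$. So $c$ exists and is unique, and
$$0.85^2\,n\le\sum_l y_l(s)^2\le n\qquad(0\le s\le c).\tag{1}$$

Whenever line 6 admits an input, all unsolved inputs lie in $Q_{k-1}\cup Q_k$, where $Q_{-1}=\emptyset$. There are at most $\lceil q/2\rceil+(\lceil q/2\rceil-1)\le q$ of them. Hence OP has backlog $q$.

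### 3.2 Justification of the random caps

We first compute the effect of a uniform cap.

**Lemma 3.1.** *Let a run with runtime $R$ have a cap uniform on $(0,u)$, and let $a=\min\{1,R/u\}$. Then*
$$\Pr(\text{timeout})=a,\qquad \mathbb E[\ell]=u\left(a-\frac{a^2}4\right),\qquad \mathbb E[\ell^2]\le u^2a^2 .$$

*Proof.* We have $\ell=\frac32\tau$ if $\tau<au$, and $\ell=au$ otherwise. Thus $\mathbb E[\ell]=\frac34ua^2+(1-a)au$ and $\mathbb E[\ell^2]=\frac34u^2a^3+(1-a)a^2u^2$. ∎

Fix $m$ with $\mathrm{OPT}_m<\infty$, and fix a configuration $i^*$ attaining $\mathrm{OPT}_m$. Fix also an integer $H\ge1$. Let $T$ be the smaller of $H$ and the number of trials made before input $m+1$ is admitted. All sums over trials below range over the first $T$ trials. Whether a trial is among these is determined before its random draws, so we may sum conditional expectations. For fixed $H$, all the quantities summed are bounded.

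We use the following notation for these $T$ trials:

- $W=\sum x$ is their total time.
- $K$ is the phase of the last trial, and $S=\sum_{k\le K}\theta_k$.
- $Z_k$ is the waste in phase $k$, and $N_k$ is the number of inputs postponed in phase $k$.

Consider a trial on input $j$ in a phase with scale $\theta$. Using the value of $y$ at the start of the trial, define
$$b=\min\bigl\{R(i^*,j),\ \theta\min\{1,y_{i^*}\}\bigr\},\qquad \phi=b-\frac{b^2}{8\theta}.$$
We call $\phi$ the *charge* of the trial. It is determined before $i$ and $\tau$ are drawn, and $0\le\phi\le R(i^*,j)$.

The next lemma is a regret bound with no variance penalty. It has two terms to spare: the waste on the left, and the term $-b^2/(8\theta)$ inside each charge. We will need both.

**Lemma 3.2.** $\displaystyle \mathbb E\Bigl[W+\tfrac12\sum_k Z_k\Bigr]\le\mathbb E\Bigl[\sum\phi\Bigr]+20n\,\mathbb E[S].$

*Proof.* In a phase with scale $\theta$, consider the potential
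$$\Phi(y)=10\theta\Bigl(\sum_l y_l+\frac n{y_{i^*}}\Bigr).$$
It is positive, and equals $20n\theta$ when the phase begins. Renormalization does not increase it, because $d\Phi/ds=10\theta\bigl(\sum_l y_l(s)^2-n\bigr)\le0$ by (1).

Draining lowers the first part of $\Phi$ by exactly $\ell$. It changes the second part only if $i=i^*$. In that case write $v=y_{i^*}$, $u=\theta\min\{1,v\}$ and $d=\ell/(10\theta)$. The increase is
$$10\theta n\Bigl(\frac1{v-d}-\frac1v\Bigr)=\frac n{v^2}\Bigl(\ell+\frac{\ell^2}{10\theta(v-d)}\Bigr)\le\frac n{v^2}\Bigl(\ell+\frac{\ell^2}{8u}\Bigr),$$
since $10\theta(v-d)\ge8.5\,\theta v\ge8u$. The event $i=i^*$ has probability $v^2/n$. By Lemma 3.1, with $b=ua$, the expected increase is at most
$$b-\frac{b^2}{4u}+\frac{b^2}{8u}=b-\frac{b^2}{8u}\le\phi .$$
Thus $\mathbb E[\ell+\Delta\Phi\mid\text{past}]\le\phi$ in every trial. Sum over the trials, telescope within each phase, and use $\sum\ell=W+\frac12\sum_kZ_k$. ∎

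### 3.3 Running time analysis

**Theorem 3.3.** *If $q\ge10^6n$, then OP is $(1+24000\,n/q)$-competitive.*

Two things separate Lemma 3.2 from this theorem. An input that is attempted several times is charged several times, and the term $nS$ must be controlled. We prove one lemma for each.

The intuition for the first is as follows. Inputs postponed in the last two phases are still waiting, so the benchmark can pay for the attempts that postponed them. For an older timeout, either the cap was a constant fraction of the charge, and the waste pays, or the cap was much smaller, which is unlikely.

**Lemma 3.4.** $\displaystyle (1-\alpha)\,\mathbb E\Bigl[\sum\phi\Bigr]\le\mathrm{OPT}_m+\mathbb E\Bigl[10\sum_{k\le K-2}Z_k+S\Bigr].$

*Proof.* Call a trial *final* if it solves its input, or if it postpones its input in phase $K-1$ or $K$. After a final trial, its input is not attempted again within the first $T$ trials. Distinct final trials therefore concern distinct inputs, and
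$$\sum_{\text{final}}R(i^*,j)\le\mathrm{OPT}_m .$$

A trial in phase $K-1$ or $K$ is either final or has $y_i<\beta$. For such a trial,
$$\phi\le R(i^*,j)\mathbf 1[\text{final}]+\phi\,\mathbf 1[y_i<\beta].\tag{2}$$

For every trial put $\omega=(b-10\tau)_+/\theta\in[0,1]$. A trial in a phase $k\le K-2$ satisfies
$$\phi\le R(i^*,j)\mathbf 1[\text{final}]+10z+\theta\Bigl(\omega-\frac{b^2}{8\theta^2}\Bigr).\tag{3}$$
Indeed, if the run finishes then the trial is final and $b\le R(i^*,j)$. Otherwise $z=\tau$ and $b\le10\tau+\theta\omega$.

Define
$$M_k=\exp\sum_{\text{trials in phase }k}\Bigl(\omega-\frac{b^2}{8\theta_k^2}\Bigr).$$
Summing (2) and (3), and using $\ln M_k\le M_k$ and $M_k>0$, gives
$$\sum\phi\le\mathrm{OPT}_m+\sum\phi\,\mathbf 1[y_i<\beta]+10\sum_{k\le K-2}Z_k+\sum_{k\le K}\theta_kM_k .\tag{4}$$
The first and last sums on the right now include all $T$ trials. This matters because, when a trial is made, we do not know whether its phase will be one of the last two.

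Given the past, the probability of drawing a configuration with $y_i<\beta$ is at most $\beta^2=\alpha$. So the first sum on the right of (4) has expectation at most $\alpha\,\mathbb E[\sum\phi]$.

For the last sum, note that the density of $\tau$ given the past is everywhere at most
$$\sum_i\frac{y_i^2}{n\theta\min\{1,y_i\}}=\frac1{n\theta}\sum_i\max\{y_i^2,y_i\}\le\frac1{n\theta}\sum_i\Bigl(y_i^2+\frac14\Bigr)=\frac5{4\theta}.$$
Therefore
$$\mathbb E[\omega\mid\text{past}]\le\frac5{4\theta^2}\int_0^{b/10}(b-10s)\,ds=\frac{b^2}{16\theta^2}.$$
Since $e^\omega\le1+2\omega$ on $[0,1]$, we get $\mathbb E[e^\omega\mid\text{past}]\le\exp(b^2/(8\theta^2))$. Hence $M_k$ is the terminal value of a supermartingale that starts at 1, and $\mathbb E[M_k]\le1$. As $M_k=1$ when $K<k$, it follows that
$$\mathbb E\bigl[M_k\mathbf 1[K\ge k]\bigr]\le\Pr(K\ge k).$$
The last sum in (4) thus has expectation at most $\mathbb E[S]$. ∎

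The second lemma says that filling a queue takes time. Apart from an initial allowance in each phase, OP works for $\Omega(\theta_k)$ time per input that it postpones.

**Lemma 3.5.** $\displaystyle \mathbb E\Bigl[\sum_k\theta_kN_k\Bigr]\le5\,\mathbb E[W]+7n\ln(4/\alpha)\,\mathbb E[S].$

*Proof.* Condition on the past and on the configuration $i$ drawn in a trial. Lemma 3.1 gives $\mathbb E[\ell]\ge\frac34ua$, where $u=\theta\min\{1,y_i\}$ and $a$ is the probability of a timeout. Postponing requires a timeout and $y_i\ge\beta$. So, conditionally,
$$\theta\Pr(\text{postpone})\le\frac43\,\mathbb E\Bigl[\ell+\frac{\ell}{y_i}\mathbf 1[y_i\ge\beta]\Bigr].\tag{5}$$

We bound the sum of the second terms over one phase, for every outcome of the random draws. Let
$$\Psi(y)=\sum_l\ln\max\{y_l,\beta/2\}.$$
This starts at 0 and is never below $-n\ln(2/\beta)$. No drain increases $\Psi$. A drain of size $d$ with $y_i\ge\beta$ leaves that coordinate above $\beta/2$, so it lowers $\Psi$ by
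$$\ln\frac{y_i}{y_i-d}\ge\frac d{y_i}=\frac{\ell}{10\theta y_i}.$$
During renormalization, Cauchy–Schwarz and (1) give
$$\frac{d\Psi}{ds}\le\sum_l y_l\le\sqrt{n\sum_l y_l^2}\le\frac65\sum_l y_l^2=\frac65\,\frac{d}{ds}\sum_l y_l .$$
The sum $\sum_l y_l$ starts at $n$ and never exceeds $n$. Its total increase through renormalization is therefore at most its total decrease through draining, which is $\sum\ell/(10\theta)$. Comparing the total decrease of $\Psi$ with its total increase, we obtain
$$\sum\frac\ell{y_i}\mathbf 1[y_i\ge\beta]\le\frac65\sum\ell+10\theta n\ln\frac2\beta=\frac65\sum\ell+5\theta n\ln\frac4\alpha ,$$
where the sums range over the phase.

Now sum (5) over all trials and use $\sum\ell\le\frac32W$. The resulting coefficients of $\mathbb E[W]$ and $n\ln(4/\alpha)\,\mathbb E[S]$ are $\frac43\cdot\frac{11}5\cdot\frac32<5$ and $\frac{20}3<7$. ∎

*Proof of Theorem 3.3.* Combine Lemmas 3.2 and 3.4, using $1/(1-\alpha)\le1.1\le n$, and add $n\,\mathbb E[S]$ to both sides. This gives
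$$\mathbb E[W]+n\,\mathbb E[S]\le\frac{\mathrm{OPT}_m}{1-\alpha}+\mathbb E[B],\qquad B=11\sum_{k\le K-2}Z_k+22nS-\frac12\sum_kZ_k .\tag{6}$$

We bound $B$ for every outcome. If $K=0$, then $B\le22n\theta_0=22\alpha\kappa_0\le22\alpha\,\mathrm{OPT}_m$.

Suppose that $K\ge1$. One trial in phase $k$ wastes at most $\theta_k$, so $Z_k\le4501n\theta_k$. Also
$$\sum_{k\le K-2}\theta_k\le\frac{\theta_{K-1}}{49},\qquad S\le\frac{2500}{49}\,\theta_{K-1}.$$
Hence
$$B\le\frac{11\cdot4501+22\cdot2500}{49}\,n\theta_{K-1}-\frac12Z_{K-1}\le2250\,n\theta_{K-1}-\frac12Z_{K-1}.$$
Phase $K-1$ has ended, for one of two reasons. If $Z_{K-1}\ge4500n\theta_{K-1}$, then $B\le0$. Otherwise $N_{K-1}\ge q/2$, and then $B\le4500\,\alpha\,\theta_{K-1}N_{K-1}$.

In all cases,
$$B\le22\alpha\,\mathrm{OPT}_m+4500\,\alpha\sum_k\theta_kN_k .$$
Substituting into (6) and applying Lemma 3.5 yields
$$\mathbb E[W]+n\,\mathbb E[S]\le(1+24\alpha)\,\mathrm{OPT}_m+22500\,\alpha\,\mathbb E[W]+31500\,\alpha\ln(4/\alpha)\,n\,\mathbb E[S].$$
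For $\alpha\le10^{-6}$ we have $31500\,\alpha\ln(4/\alpha)<1$, so the terms in $S$ can be dropped. We conclude that
$$\mathbb E[W]\le\frac{1+24\alpha}{1-22500\alpha}\,\mathrm{OPT}_m\le(1+24000\alpha)\,\mathrm{OPT}_m .\tag{7}$$

It remains to let $H\to\infty$. Given the past, each trial lasts at least $\beta\theta_0/2$ with probability at least $(1-\alpha)/2$, since $\beta\theta_0/2\le\kappa_0$. So (7) bounds $\mathbb E[T]$ uniformly in $H$, and input $m+1$ is almost surely admitted after finitely many trials. By monotone convergence, (7) holds for $W_m$. ∎

### 3.4 Short queues and i.i.d. inputs

*Proof of the upper bound in Theorem 1.1.* Theorem 3.3 covers $q\ge10^6n$. For smaller $q$, let
$$h=\Bigl\lceil\frac{10^6n+1}{q+1}\Bigr\rceil\le\frac{2\cdot10^6\,n}{q+1},\qquad q'=h(q+1)-1\ge10^6n .$$
Run OP with backlog $q'$ on the sequence in which each input is repeated $h$ times, treating the copies as distinct inputs. Admit a real input when OP asks for its first copy. At that moment fewer than $h(q+1)$ copies are unsolved, so at most $q$ real inputs have no solved copy. The resulting procedure thus has backlog $q$.

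Repetition multiplies the benchmark by $h$. By Theorem 3.3 the competitive ratio is at most $1.024\,h\le Cn/(q+1)$. ∎

From now on, OP includes this reduction.

**Corollary 3.6.** *Let $m$ inputs be drawn i.i.d. from a distribution $\Gamma$, let $\mathrm{OPT}=\min_i\mathbb E_{j\sim\Gamma}[R(i,j)]$, and let $\delta\in(0,1)$. With $q=\lfloor\delta m\rfloor$, OP solves at least $(1-\delta)m$ of the inputs in expected time at most $(m+Cn/\delta)\,\mathrm{OPT}$. For $m\ge Cn/(\epsilon\delta)$ this is at most $(1+\epsilon)\,m\,\mathrm{OPT}$.*

*Proof.* Condition on the inputs and apply the upper bound. Then use $q+1>\delta m$ and $\mathbb E[\mathrm{OPT}_m]\le m\,\mathrm{OPT}$. ∎

This is consistent with the $\Omega(n\,\mathrm{OPT}/(\epsilon^2\delta))$ lower bound of Kleinberg et al. (2017). That bound concerns naming one configuration that is good under one fixed timeout, which OP never has to do.

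## 4 Lower Bounds

### 4.1 The length of the queue

**Theorem 4.1.** *Every $\rho$-competitive procedure with backlog $q$ has $\rho\ge1+2^{-14}n/(q+1)$.*

We use random tables. This is legitimate because the inequality in Definition 2.1 can be averaged over tables. Short queues are handled by a standard search argument.

**Lemma 4.2.** *Let $J$ be a set of inputs. Let $i^*$ be a uniformly random configuration, independent of the runtimes outside $J$. For $j\in J$, let $R(i^*,j)=s$ and $R(i,j)=ns$ for $i\ne i^*$. For every procedure there is a random variable $\nu$, uniform on $\{1,\dots,n\}$, such that no input of $J$ is solved before time $\nu s$ has been spent on $J$.*

*Proof.* Fix the procedure's coins and the runtimes outside $J$. Consider the execution in which no run on $J$ ever finishes. Order the configurations by the moment at which one of their runs on $J$ first reaches length $s$, placing last those for which this never happens. This order does not depend on $i^*$, so the position $\nu$ of $i^*$ in it is uniform.

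The true execution agrees with this one until an input of $J$ is solved. Solving one takes either a run of length $ns\ge\nu s$, or a run of $i^*$ of length $s$. In the second case, $\nu-1$ other configurations have already run for time $s$ each. ∎

For long queues, we make the inputs numerous enough that the cost of learning exceeds the saving from leaving $q$ of them unsolved.

*Proof of Theorem 4.1.* Rescale time so that $\kappa_0=1$, and write $p=q+1$.

If $p\le n/4$, apply Lemma 4.2 to the first $p$ inputs with $s=1$. One of them must be solved before the next admission. So $\mathbb E[W_p]\ge(n+1)/2$, while $\mathrm{OPT}_p=p$. Hence $\rho\ge n/(2p)\ge1+n/(4p)$.

Suppose now that $p>n/4$, and set
$$m=\lceil2^{13}p^2/n\rceil,\qquad \Delta=\sqrt{n/(32m)} .$$
Then $2^9n\le m\le1.2\cdot2^{13}p^2/n$, $\Delta\le1/4$, and $\Delta m\ge16p$.

Under the distribution $P_0$, all runtimes are independent and uniform on $\{2,3\}$. The distribution $P_i$ is the same, except that configuration $i$ takes time 3 with probability $\frac12-\Delta$. Thus $\mathbb E_i[\mathrm{OPT}_m]\le m(\frac52-\Delta)$.

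Say that a configuration–input pair is *probed* when a run on it first reaches length 2. A probe reveals the runtime of that pair, and nothing else is informative. Up to the admission of input $m+1$, define the following counts:

- $U$ is the number of probed inputs, and $V$ is the number of solved inputs. So $m\ge U\ge V\ge m-q$.
- $Y$ is the number of probes that are not the first on their input.
- $F_i$ is the number of inputs whose first probe uses configuration $i$.
- $G_i$ is the number of probes using configuration $i$ among the first $m$ probes.

There are at most $m+Y$ probes in all, so $F_i\le G_i+Y$.

Consider an input with $1+e$ probes, the first of which has runtime $r$. The time spent on it is at least $r+e-\mathbf 1[\text{unsolved}]$. For $e=0$ this holds because a solved input costs at least $r$, and an unsolved one costs at least $2\ge r-1$. For $e\ge1$ it holds because $2+2e\ge3+e$.

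Under $P_i$, the runtime revealed by a probe has conditional mean $\frac52-\Delta$ if the probe uses $i$, and $\frac52$ otherwise. Summing over the probed inputs,
$$\mathbb E_i[W_m]\ge\mathbb E_i\bigl[\tfrac52U-\Delta F_i+Y-(U-V)\bigr]\ge\tfrac52(m-q)-\Delta\,\mathbb E_i[G_i].\tag{8}$$

By the chain rule, the relative entropy of $P_0$ with respect to $P_i$, restricted to the coins and the first $m$ probes, is
$$-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0[G_i]\le4\Delta^2\,\mathbb E_0[G_i].$$
Pinsker's inequality then gives $\mathbb E_i[G_i]\le\mathbb E_0[G_i]+m\Delta\sqrt{2\,\mathbb E_0[G_i]}$. Since $\sum_iG_i\le m$, averaging over $i$ and using concavity shows that some $i$ has
$$\mathbb E_i[G_i]\le\frac mn+m\Delta\sqrt{\frac{2m}n}\le\frac{3m}4 .$$
For this $i$, (8) gives
$$\mathbb E_i[W_m]\ge m\bigl(\tfrac52-\Delta\bigr)+\tfrac14\Delta m-\tfrac52q\ge m\bigl(\tfrac52-\Delta\bigr)+\tfrac32p .$$
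Therefore $\rho-1\ge3p/(5m)\ge2^{-14}n/p$. ∎

In both cases, the inputs are i.i.d. once the best configuration is fixed. Adversarial sequences therefore raise the optimal overhead by only a constant factor.

### 4.2 Weaker forms of procrastination

OP returns to postponed inputs, may keep them waiting through arbitrarily many arrivals, and randomizes. Each of these features is necessary.

**Theorem 4.3.** *Let $q\ge0$ be arbitrary, and consider a $\rho$-competitive procedure with backlog $q$.*

1. *If it never works on an input after admitting the next one, then $\rho\ge(n+1)/2$.*
2. *If, for some fixed $D$, it always solves input $j$ before admitting input $j+D+1$, then $\rho\ge(n+1)/2$.*
3. *If it is deterministic, then $\rho\ge n$.*

*Proof.* (1) Fix a large integer $M$ and let $s_j=\kappa_0M^j$. On input $j$, one independently and uniformly chosen configuration takes time $s_j$, and the others take $ns_j$. Then $\mathrm{OPT}_j\le s_j\bigl(1+\frac n{M-1}\bigr)$.

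At most $q$ of the first $M$ inputs are abandoned, so some fixed $j\le M$ is abandoned with probability at most $q/M$. Lemma 4.2 with $J=\{j\}$ gives $W_j\ge s_j(\nu-n\mathbf 1[j\text{ abandoned}])$. Hence
$$\mathbb E[W_j]\ge s_j\Bigl(\frac{n+1}2-\frac{nq}M\Bigr).$$
Let $M\to\infty$.

(2) Apply Lemma 4.2 with $J=\{1\}$, and let all other runtimes equal $\kappa_0$. Then $\mathbb E[W_{D+1}]\ge s(n+1)/2$ and $\mathrm{OPT}_{D+1}=s+D\kappa_0$. Let $s\to\infty$.

(3) Let $m=q+1$, and run the procedure on the table whose entries all equal $s$. Then $s\le W_m<\infty$. Let $x_{ij}$ be the length of the longest run of $i$ on $j$ before input $m+1$ is admitted, or 0 if there is none. Some $i$ has $\sum_{j\le m}x_{ij}\le W_m/n$.

For this $i$ and all $j\le m$, change $R(i,j)$ to $\min\{s,x_{ij}+\kappa_0\}$. No observation made before that admission changes, so $W_m$ is the same. But now $\mathrm{OPT}_m\le W_m/n+m\kappa_0$. Let $s\to\infty$. ∎

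## 5 Handling Many Configurations

Suppose that configurations can be sampled independently from a possibly infinite pool. Following Kleinberg et al. (2017, 2019), we compare against a quantile:
$$\mathrm{OPT}^\gamma_m=\min\bigl\{x\le\infty:\Pr\nolimits_i[L_m(i)\le x]\ge\gamma\bigr\}.$$
The configurations that meet this benchmark may change with $m$. Running OP on one finite sample is not enough for a bound in expectation, since every sampled configuration might fail to terminate. We therefore keep further samples in reserve.

**Theorem 5.1.** *Let $\epsilon\in(0,\frac12]$ and $\gamma\in(0,1]$, and suppose that runs can be paused. There is a procedure with backlog $O(\ln(1/\epsilon)/(\gamma\epsilon))$ such that, for every table and every $m$,*
$$\mathbb E[W_m]\le\frac{1+2\epsilon}{(1-\epsilon)^2}\,\mathrm{OPT}_m^\gamma .$$

*Proof.* Let $n=\lceil2\gamma^{-1}\ln(1/\epsilon)\rceil\ge2$ and $q=\lceil Cn/\epsilon\rceil$. Run independent copies $g=0,1,\dots$ of OP with backlog $q$, each on its own sample of $n$ configurations. Every copy processes the whole input sequence and ignores the others. Admit an input when some copy first asks for it. That copy has by then solved all but at most $q$ of the earlier inputs, so the combined procedure has backlog $q$.

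Give copy $g$ the weight $w_g=(1-\epsilon)\epsilon^g$; the weights sum to 1. Let $t_g$ be the time that copy $g$ has received. Allocate time in slices of length $\epsilon\kappa_0$, each to a copy minimizing $(t_g+\epsilon\kappa_0)/w_g$. Then at all times, and for all $g,g'$,
$$t_g/w_g\le(t_{g'}+\epsilon\kappa_0)/w_{g'} .\tag{9}$$

Fix $m$ with $\mathrm{OPT}_m^\gamma<\infty$. Let $G$ be the first copy whose sample contains a configuration with $L_m(i)\le\mathrm{OPT}^\gamma_m$. A sample lacks one with probability at most $e^{-\gamma n}\le\epsilon^2$, so $\Pr(G=g)\le\epsilon^{2g}$.

Let $W_m^{(G)}$ be the time that copy $G$ needs before it asks for input $m+1$. Summing (9) with weights $w_g$ and $g'=G$ gives
$$W_m\le\bigl(W_m^{(G)}+\epsilon\kappa_0\bigr)/w_G .$$
Conditional on the samples, the upper bound of Theorem 1.1 gives $\mathbb E[W_m^{(G)}]\le(1+\epsilon)\,\mathrm{OPT}^\gamma_m$. Since $\kappa_0\le\mathrm{OPT}^\gamma_m$,
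$$\mathbb E[W_m]\le(1+2\epsilon)\,\mathrm{OPT}^\gamma_m\sum_{g\ge0}\frac{\epsilon^{2g}}{(1-\epsilon)\epsilon^g}=\frac{1+2\epsilon}{(1-\epsilon)^2}\,\mathrm{OPT}^\gamma_m .\qquad∎$$

For $\gamma\le\frac12$, apply Theorem 4.1 to a uniform pool of $\lfloor1/\gamma\rfloor$ configurations. It shows that ratio $1+O(\epsilon)$ requires $q+1=\Omega(1/(\gamma\epsilon))$. So Theorem 5.1 is tight up to the factor $\ln(1/\epsilon)$.

## 6 Conclusion

We have determined, up to constant factors, what a queue of postponed inputs is worth in online algorithm configuration. With backlog $q$, the optimal expected overhead over the best of $n$ configurations is $\Theta(n/(q+1))$, on every prefix of an input sequence fixed in advance. The benefit depends on coming back to the postponed inputs, since abandoning them leaves a ratio of order $n$.

Our results are theoretical. We have not optimized the constants or run experiments, and the constants would have to be much smaller before the guarantee said anything at practical queue lengths. It also remains open whether the logarithm in Theorem 5.1 is necessary, and what backlog is needed for guarantees that hold with high probability.
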